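# The Cost of Distinct Repair Groups in Linear Storage Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust locally repairable code offers every node $\zeta$ distinct, possibly overlapping, repair groups of size at most $r$, even when $\Gamma$ other nodes are unavailable. We ask what $\zeta$ costs in rate, for linear codes of unrestricted length over any finite field. For $\Gamma=0$ and $r\ge2$, the optimal rate is $(r-1)/r$ for every $\zeta\ge2$. For $\Gamma=1$ and $r$ above a large absolute constant, it is $(r-1)/(r+1)$ for every $\zeta\ge2$. In these cases the second repair group costs exactly one unit of locality, and all further groups are free. For all $r$ and $\Gamma$, one unit is the limiting cost as $\zeta\to\infty$. We then limit the update cost to $\delta$ and count only minimal repair groups. If $1\le s\le r$ and $\delta^{s-1}\ll\zeta\ll\delta^s$, the optimal rate tends to that of codes with locality $r-s$ and $\zeta=1$. Finally, we show that the linear programming bound of Tebbi, Chan and Sung asymptotically detects none of these losses.

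## 1. Introduction

A storage network survives the loss of nodes by storing redundant data. With a locally repairable code, a lost node is rebuilt from a repair group of at most $r$ other nodes. Since these helpers may themselves be busy or lost, it is useful to have a choice of repair groups.

Tebbi, Chan and Sung [18] describe this choice by two parameters. After any $\Gamma$ additional failures, a node must still have $\zeta$ repair groups, which need to be distinct but need not be disjoint. They bound the size of such codes by linear programming. They also consider the update cost $\delta$, the largest number of nodes rewritten when one source symbol changes.

It is natural to expect that each increase in $\zeta$ lowers the best possible rate, and that $\zeta$ has little to do with $\delta$. We show that both expectations are wrong. All codes below are linear, and the optimal rate is the supremum over all lengths. Our contributions are the following.

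- We determine the optimal rate for every $\zeta\ge2$, every finite field and every fixed minimum distance, when $\Gamma=0$ and $r\ge2$, and when $\Gamma=1$ and $r$ is sufficiently large. It equals $(r-1)/(r+\Gamma)$, which is the optimal rate for locality $r-1$ and $\zeta=1$ (Theorem 4.1).
- For fixed $\Gamma$ and $1\le s\le r$, we show that requiring $N^{s-1}\ll\zeta\ll N^s$ at length $N$ is equivalent to lowering the locality by $s$, up to $o(N)$ in the dimension. This holds at every minimum distance (Theorem 5.3).
- When only minimal repair groups are counted and the distance is fixed, we prove the same law for the optimal rate with $\delta$ in place of $N$. The rate is thus a step function of $\log\zeta/\log\delta$, away from integer values (Theorem 5.4).
- We show that for fixed parameters the rate bound given by the linear program of [18] tends to $1$ as the length grows (Proposition 6.1).

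Section 2 reviews earlier work. Section 3 gives the definitions and our construction. Section 4 proves the exact bounds, and Section 5 treats large $\zeta$ and the update cost. Section 6 contains examples and the comparison with linear programming, and Section 7 concludes.

## 2. Background and Related Works

A code of length $N$, dimension $K$ and locality $r$ satisfies $K/N\le r/(r+1)$ [6, 17]. Prakash, Lalitha and Kumar [16] proved that a linear code which repairs any two erasures locally satisfies $K/N\le r/(r+2)$. For $t$ pairwise disjoint repair groups, upper bounds are given in [17], and codes of rate $r/(r+t)$ in [19].

The number of distinct repair groups was introduced as a design parameter by Pamies-Juarez, Hollmann and Oggier [15]. Their codes come from partial geometries, and their lower bound on the rate tends to zero as $\zeta$ grows.

The closest bounds to ours are those of Kruglik, Dudina, Potapova and Frolov [11], who allow two repair groups to share at most $x$ nodes. For two distinct groups of size $r$, that is $x=r-1$, their upper bound is

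$$\frac KN\le 1-\frac2{r+1}+\frac1{r+2}.\tag{1}$$

It also covers nonlinear codes. Their construction is designed for small intersections. With $\zeta$ groups, its rate is at most

$$1-\frac{2\zeta}{(\zeta+1)(r+1)}.\tag{2}$$

For linear codes with unrestricted intersections and $r\ge2$, we obtain the exact value $1-1/r$. This is strictly below (1). For $r\ge3$ it is strictly above (2), except at $(r,\zeta)=(3,2)$, where the construction of [11] attains it.

Codes with many short parity checks also arise in local testing [4, 5]. Dinur and Kaufman [5] proved that locally testable codes of linear distance, with testers having $\omega(N^{r-1})$ checks of weight $r+1$ per coordinate, have vanishing rate. This corresponds to our last step, $s=r$. They also observed that checks can be multiplied by appending coordinates that are always zero. We use that device in Theorem 5.3 and Proposition 6.1. Our main construction can be seen as a version of it with no zero coordinates and no superfluous helpers.

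Three other known ideas enter our proofs. Fixing a random set of coordinates to shorten checks is in the spirit of Katz and Trevisan [9] and of [5]. Counting the columns of weight one and two in a basis of local checks is standard for sequential repair [3]. Section 4.3 is inspired by the fact that few edges of a simple graph lie in nontrivial small cuts [1, 10].

Update cost is studied together with locality in [13, 14], without the parameter $\zeta$. Other linear programs for locally repairable codes appear in [2, 7, 8, 12]. Proposition 6.1 concerns only the program of [18].

**Notation.** The support of a vector $h$ is $\lambda(h)$, its weight is $|h|$, and its entry at coordinate $x$ is $h(x)$. For a subspace $U$, the union of the supports of its words is $\lambda(U)$. We write $f\ll g$ for $f/g\to0$.

## 3. Linear Robust Locally Repairable Codes

### 3.1. Code Definitions

Let $\mathcal C\subseteq\mathbb F_q^N$ be a linear code of dimension $K$. A *check* is a nonzero word of $\mathcal C^\perp$. If $h$ is a check and $i\in\lambda(h)$, then $\lambda(h)\setminus\{i\}$ is a *repair group* for node $i$. A *circuit* is an inclusion-minimal support of a check. A repair group for $i$ is *minimal* if it forms a circuit together with $i$.

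**Definition 3.1 ([18]).** The code $\mathcal C$ is an $(r,\beta,\Gamma,\zeta)$ code if it meets two criteria.

1. For every node $i$ and every set $\gamma$ of at most $\Gamma$ other nodes, $i$ has $\zeta$ distinct repair groups of size at most $r$ that avoid $\gamma$.
2. Every nonzero codeword has weight greater than $\beta$.

It has *update cost at most* $\delta$ if it has a generator matrix whose rows have weight at most $\delta$.

In [18] the set $\gamma$ has size exactly $\Gamma$, which is equivalent when $N>\Gamma$.

**Definition 3.2.** An $(r,\beta,\Gamma,\zeta)$ code is *proper* if the $\zeta$ repair groups can always be chosen minimal.

Every repair group contains a minimal one, so every code with $\zeta=1$ is proper. A proper code with $\zeta\ge2$ has no identically zero coordinate.

Let $R_q(r,\Gamma,\zeta)$ be the supremum of $K/N$ over all $(r,0,\Gamma,\zeta)$ codes over $\mathbb F_q$. Clearly $R_q(0,\Gamma,1)=0$. The first two bounds of Section 2 give

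$$R_q(r,\Gamma,1)=\frac r{r+\Gamma+1}\qquad(\Gamma=0,1).\tag{3}$$

These values are attained by the single parity check code and by the cycle space of the complete graph on $r+2$ vertices, respectively.

**Lemma 3.3.** For every $\beta$, there are $(r,\beta,\Gamma,1)$ codes with rate arbitrarily close to $R_q(r,\Gamma,1)$.

*Proof.* Take a direct sum of many copies of an $(r,0,\Gamma,1)$ code. Intersect it with a code of distance greater than $\beta$ and redundancy $O(\log N)$, which exists by the Gilbert–Varshamov bound. All checks are retained, and the loss in rate tends to zero. ∎

### 3.2. Codes with a Common Syndrome

Our construction stores many words from one coset of a base code, together with replicas of their common syndrome.

**Proposition 3.4.** Let $1\le s\le r$, and let $\mathcal C_0$ be an $(r-s,\beta,\Gamma,1)$ code of length $n$ and dimension $k$. Let $\mathcal H$ contain one check for each circuit of $\mathcal C_0$ of size at most $r-s+1$. For all integers $J\ge M>\max(\beta,\Gamma)$, there is a proper $(r,\beta,\Gamma,(M-\Gamma)^s)$ code with

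$$N=Jn+sM|\mathcal H|,\qquad K\ge Jk,$$

and update cost at most $Jn+M|\mathcal H|$.

*Proof.* Choose a complement $V$ of $\mathcal H^\perp$ in $\mathbb F_q^n$. Then no $h\in\mathcal H$ is orthogonal to all of $V$, and no nonzero $y\in V$ is orthogonal to all of $\mathcal H$. Given $c_1,\dots,c_J\in\mathcal C_0$ and $y_1,\dots,y_s\in V$, store the segments

$$x_j=c_j+y_1+\dots+y_s\qquad(1\le j\le J),$$

together with $M$ replicas of $h\cdot y_a$ for each $h\in\mathcal H$ and $1\le a\le s$.

If some $y_a$ is nonzero, the stored word has weight at least $M>\beta$. Otherwise all segments lie in $\mathcal C_0$. Hence the encoding is injective, and the distance exceeds $\beta$. Bases of the $J$ copies of $\mathcal C_0$ and the $s$ copies of $V$ give the stated update cost.

For each $j$, each $h\in\mathcal H$ and each choice of replicas, the identity

$$h\cdot x_j-\sum_{a=1}^s h\cdot y_a=0$$

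is a check of weight at most $r+1$. Its support is a circuit. Indeed, a check supported within it has the form $f\cdot x_j+\sum_a\mu_a\,h\cdot y_a=0$ with $\lambda(f)\subseteq\lambda(h)$. Setting every $y_a$ to zero shows that $f\in\mathcal C_0^\perp$, so $f=\mu h$ for some scalar $\mu$. Varying $y_a$ then gives $\mu_a=-\mu$ for each $a$.

Suppose at most $\Gamma$ other nodes are unavailable. A node in a segment has a usable check $h\in\mathcal H$, and at least $(M-\Gamma)^s$ choices of replicas. A replica has at least $J-\Gamma$ choices of an intact segment, and at least $(M-\Gamma)^{s-1}$ choices of the other replicas. Each node therefore has the required number of minimal repair groups. ∎

**Corollary 3.5.** For all $r\ge1$, $\beta$, $\Gamma$, $\zeta$ and $\varepsilon>0$, there is a proper $(r,\beta,\Gamma,\zeta)$ code of rate at least $R_q(r-1,\Gamma,1)-\varepsilon$.

*Proof.* Take $\mathcal C_0$ from Lemma 3.3, put $s=1$ and $M=\zeta+\Gamma+\beta$, and let $J\to\infty$. ∎

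## 4. Exact Rate Bounds

We now show that for $\Gamma=0$, and for $\Gamma=1$ with large $r$, the loss in Corollary 3.5 is already forced by $\zeta=2$.

**Theorem 4.1.** There is an absolute constant $r_0$ with the following property. Let $\zeta\ge2$, and suppose that either $\Gamma=0$ and $r\ge2$, or $\Gamma=1$ and $r\ge r_0$. Then every $(r,\beta,\Gamma,\zeta)$ code, proper or not, satisfies

$$\frac KN\le\frac{r-1}{r+\Gamma}.$$

For every $q$ and $\beta$, proper $(r,\beta,\Gamma,\zeta)$ codes over $\mathbb F_q$ come arbitrarily close to this rate.

The second assertion follows from Corollary 3.5 and (3). The rest of this section proves the first.

### 4.1. A Minimal Counterexample

Put $w=r+1$. Call a nonzero word *short* if its weight is at most $w$. A short word is *heavy* if its weight is exactly $w$, and *light* otherwise. Consider the following property of a subspace $L\subseteq\mathbb F_q^X$.

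> $(P_\Gamma)$ For every $i\in X$ and $\gamma\subseteq X\setminus\{i\}$ with $|\gamma|\le\Gamma$, the words of $L$ that are nonzero at $i$ and zero on $\gamma$ include a light word, or two non-proportional heavy words.

The dual of an $(r,\beta,\Gamma,2)$ code has this property. The property also survives the deletion of coordinates: two heavy words either both keep their full supports, or one of them becomes light.

For a subspace $U$, define

$$\phi(U)=(\Gamma+1)|\lambda(U)|-(r+\Gamma)\dim U.$$

The desired bound is $\phi(\mathcal C^\perp)\le0$. Suppose it fails. Choose $L$ with $(P_\Gamma)$ and $\phi(L)>0$ such that $|X|$ is as small as possible. Replacing $L$ by the span of its short words preserves both conditions, so we assume that short words span $L$.

**Lemma 4.2.** Every nonzero subspace $U\subseteq L$ has $\phi(U)>0$.

*Proof.* If $\lambda(U)=X$, then $\phi(U)\ge\phi(L)$. Otherwise, delete the coordinates in $\lambda(U)$ to obtain $L'$. We have $\dim L'\le\dim L-\dim U$, and $\phi(L')\le0$ by minimality. Hence $0<\phi(L)\le\phi(U)+\phi(L')\le\phi(U)$. ∎

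### 4.2. No Extra Failure

*Proof of Theorem 4.1 for $\Gamma=0$.* By Lemma 4.2, every nonzero word of $L$ has weight at least $r+1$. Choose a longest sequence of short words $u_1,\dots,u_k$ in which each support after the first meets the union of the earlier supports, but is not contained in it. These words are independent. Let $U$ be their span.

Each word after the first adds at most $r$ coordinates, so $|\lambda(U)|\le kr+1$. Lemma 4.2 forces equality. Thus each support after the first meets the earlier union in exactly one coordinate.

Take a coordinate $i$ first covered by $u_k$. By $(P_0)$, some short word $h$ is nonzero at $i$ and is not proportional to $u_k$. The sequence cannot be extended, so $\lambda(h)\subseteq\lambda(U)$. If $h\notin U$, then $\phi(U+\langle h\rangle)=1-r<0$, contrary to Lemma 4.2.

Therefore $h=\mu u_k+h'$, where $\mu\ne0$ and $h'$ is a nonzero combination of the earlier words. The supports of $u_k$ and $h'$ share at most one coordinate. Hence $|h|\ge2r>r+1$, a contradiction. ∎

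### 4.3. One Extra Failure

Now let $\Gamma=1$, let $w$ be large, and put $b=w/100$. All constants implied by $O(\cdot)$ in this subsection are absolute. By Lemma 4.2,

$$\text{every nonzero word of }L\text{ has weight greater than }50b.\tag{4}$$

We shall see that a basis of $L$ is close to the incidence matrix of a graph. We then find an edge at which $(P_1)$ fails.

Take a maximal independent set of light words, and extend it by heavy words to a basis $B$ of $L$. Regard $B$ as the rows of a matrix with columns indexed by $X$. For $h\in L$, write

$$h=\sum_{u\in B}h[u]\,u,\qquad S(h)=\{u\in B:h[u]\ne0\}.$$

By the choice of $B$, a word $h$ is not light if $S(h)$ contains a heavy row.

Let $d(x)$ be the number of nonzero entries in column $x$. Call $x$ *pendant* if $d(x)=1$, an *edge* if $d(x)=2$, and *wide* if $d(x)\ge3$. An edge joins its two rows, and parallel edges are allowed. By $(P_1)$, the columns are nonzero and pairwise non-proportional. Hence each row $u$ has $p(u)\le1$ pendant columns, and

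$$\text{if }u\in S(h),\text{ the edges at }u\text{ on which }h\text{ vanishes lead to distinct rows of }S(h).\tag{5}$$

Let $m$ be the number of heavy rows. Counting nonzero entries gives

$$\sum_{u\in B}\bigl(|u|+p(u)\bigr)=2|X|+\sum_{x\text{ wide}}(d(x)-2).$$

Since $2|X|>w|B|$, it follows that

$$\sum_{u\text{ light}}\bigl(w-|u|-p(u)\bigr)+\sum_{x\text{ wide}}(d(x)-2)<m.\tag{6}$$

Every term on the left is nonnegative, so $m\ge1$.

Call a row *plain* if it has weight $w-1$ and has a pendant column. Let $T$ be the set of all other rows, which includes the heavy rows. By (6), $|T|<2m$, and the wide columns have at most $3m$ nonzero entries in total. If $e(u)$ is the number of edges at $u$, then (6) also yields

$$\sum_{u\in B}\max\{0,\,w-2-e(u)\}\le4m.\tag{7}$$

Consider families $g_1,\dots,g_\ell\in L$ whose sets $A_j=S(g_j)$ are pairwise disjoint and which satisfy three conditions.

- (a) Each $A_j$ has at least $b$ rows.
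- (b) $\bigl|\bigcup_jA_j\bigr|\le101\,\bigl|T\cap\bigcup_jA_j\bigr|$.
- (c) At most $\ell w$ edges lie in $\bigcup_j\lambda(g_j)$.

The empty family qualifies. Fix a family with $\ell$ as large as possible, and let $A_0$ be the set of remaining rows. Call an edge *clean* if every $g_j$ vanishes on it. A clean edge has both ends in the same set $A_j$, where $0\le j\le\ell$. By (a) and (b), $\ell b\le202m$. By (c), only $O(m)$ edges are not clean.

**Lemma 4.3.** Let $h\in L$ be short.

1. The set $S(h)\cap A_0\cap T$ has fewer than $b$ rows.
2. If $j\ge1$ and $|A_j|\ge3b$, there is a scalar $\mu$ with $|S(h-\mu g_j)\cap A_j|<b$.

*Proof.* Suppose the first assertion fails, and add $g=\sum_{u\in A_0}h[u]u$ to the family. The set $S(g)$ has at least $b$ rows in $T$. It has at most $w=100b$ plain rows, since their pendant columns lie in $\lambda(h)$. Thus (a) and (b) still hold. On each clean edge, $g$ is zero or agrees with $h$, so (c) holds as well. This contradicts the maximality of $\ell$.

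For the second assertion, partition $A_j$ into classes according to the ratio $h[u]/g_j[u]$. Suppose the classes can be grouped into two parts, each with at least $b$ rows. Split $g_j=g'+g''$ accordingly. A clean edge in the support of $g'$ or $g''$ must join the two parts. On such an edge $g_j$ vanishes and the two ratios differ, so $h$ is nonzero there. Replacing $g_j$ by $g',g''$ therefore preserves (a)–(c), again contradicting maximality.

If every class had fewer than $b$ rows, some union of classes would have size in $[b,2b)$, giving such a grouping. So one class has at least $b$ rows, and its complement in $A_j$ has fewer than $b$. Let $\mu$ be the ratio on that class. ∎

Call a row *good* if it has at least $w-b$ clean edges. Call it *typical* if, in addition, at least $w-2b$ of its clean edges lead to good rows.

By (7) and the bound on edges that are not clean, $O(m/w)$ rows are not good. These rows meet $O(m)$ edges. A good row that is not typical has more than $b$ edges to such rows, so there are $O(m/w)$ of those as well. Consequently,

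$$\text{all but }O(m)\text{ edges are clean and have two typical ends.}\tag{8}$$

**Lemma 4.4.** Let $x$ be a clean edge joining good rows $u,v\in A_j$, where $j\ge1$. Every short $h\in L$ with $h(x)\ne0$ is a multiple of $u$ or of $v$.

*Proof.* By (5) applied to $g_j$, the clean edges at a row of $A_j$ lead to distinct rows of $A_j$. In particular, $|A_j|\ge w-b\ge3b$. Take $\mu$ from Lemma 4.3 and put $f=h-\mu g_j$. Then $f$ agrees with $h$ on clean edges, so by symmetry we may assume $f[u]\ne0$.

At least $w-2b$ clean edges at $u$ lead to rows outside $S(f)$. On these edges, the short words $h$ and $f[u]u$ take the same nonzero values. Their difference has weight at most $4b$, so it is zero by (4). ∎

Say that an edge $x$ joining $u$ and $v$ is *spoiled at* $u$ if some short $h\in L$ satisfies $h[u]\ne0$, $h(x)\ne0$ and $h\notin\langle u,v\rangle$.

**Lemma 4.5.** At most $13b$ edges are spoiled at any typical row $u\in A_0$.

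*Proof.* Let $h$ be short with $h[u]\ne0$. Write $w-\rho$ for the number of pendant columns in its support. Then $h$ is nonzero on at most $\rho$ edges.

*Case 1: $\rho\le6b$.* We claim that there is at most one such word, up to scaling. Let $h,h'$ be two of them, scaled so that $h[u]=h'[u]$. There are at least $w-13b$ clean edges at $u$ on which both vanish. By (5), these lead to distinct rows $z\in A_0$, and $h[z]=h'[z]\ne0$ for each of them.

By Lemma 4.3, at least $w-14b$ of these rows are plain. On their pendant columns, $h$ and $h'$ take the same nonzero values. Thus $|h-h'|\le28b$, and $h=h'$ by (4). This case accounts for at most $6b$ spoiled edges.

*Case 2: $\rho>6b$.* The set $S(h)$ has at most $w-\rho$ plain rows, so Lemma 4.3 gives $|S(h)\cap A_0|<w-\rho+b$. By (5), every good row in $S(h)\cap A_0$ meets more than $\rho-2b$ edges of $\lambda(h)$. Each edge has two ends and $3(\rho-2b)>2\rho$, so there are at most two such rows. They are $u$ and possibly one other row $z$.

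Put $h'=h[u]u+h[z]z$, omitting the second term if $z$ does not exist. On the clean edges from $u$ to good rows, $h$ and $h'$ agree, and by (5) they vanish on at most one of these edges. Since $u$ is typical, they take the same nonzero values on at least $w-3b$ edges. In particular, $\rho\ge w-3b$.

If $z$ exists and $c$ edges join it to $u$, then $2(\rho-2b)-c<\rho$, so $c>w-7b$. Whether or not $z$ exists, we get $|h'|\le w+7b$. Hence $|h-h'|\le3b+10b$, and $h=h'$ by (4).

It follows that $h$ can spoil an edge at $u$ only if $z$ exists and the edge does not lead to $z$. At most one row is joined to $u$ by more than $w-7b$ edges, so $z$ does not depend on $h$. This case accounts for at most $7b$ spoiled edges. ∎

*Proof of Theorem 4.1 for $\Gamma=1$.* By (7), at least $(w-6)m/2$ edges have a heavy end. Discard the $O(m)$ exceptional edges in (8). Also discard all edges spoiled at a typical row of $T\cap A_0$. By Lemma 4.5, there are at most $26bm=0.26\,wm$ of these. If $w$ exceeds an absolute constant, some edge $x$ remains. Let its ends be $u$ and $v$, with $u$ heavy.

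If $v$ is plain, let $y$ be its pendant column. Otherwise, let $y$ be any column of $\lambda(v)$ other than $x$. Let $h\in L$ be any short word with $h(x)\ne0$ and $h(y)=0$.

We claim that $h\in\langle u,v\rangle$. If $u,v\in A_j$ with $j\ge1$, this is Lemma 4.4. Otherwise $u,v\in A_0$, and $S(h)$ contains an end of $x$. That end lies in $T$, because $u$ is heavy, and $h[v]=0$ when $v$ is plain. Since $x$ is not spoiled at that end, the claim follows.

As $v(y)\ne0$, the words of $\langle u,v\rangle$ that vanish at $y$ form a one-dimensional space not containing $v$. So all the words $h$ under consideration are proportional. Each has $h[u]\ne0$, so none is light. This contradicts $(P_1)$ for $i=x$ and $\gamma=\{y\}$. ∎

**Remark.** The constant $r_0$ produced by this proof is very large, and we have not optimised it. Example 2 below shows that some restriction on $r$ is necessary.

## 5. Many Repair Groups and the Cost for Update

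In this section $\Gamma$ is arbitrary. We show that a code with many repair groups has a subcode of almost the same dimension and smaller locality. The update cost enters through the following count.

### 5.1. Reducing the Locality

**Lemma 5.1.** Let $r,\delta\ge1$ and $j\ge0$, and let $Z$ be a nonempty set of at most $r+1$ nodes. At most $N^j$ sets $W\supseteq Z$ satisfy $|W\setminus Z|\le j$. If the code has update cost at most $\delta$, at most $(r\delta)^j$ of these sets are circuits of size at most $r+1$.

*Proof.* For the first bound, list $W\setminus Z$ as a sequence of length $j$, padded with an element of $Z$.

For the second, fix a generator matrix with row weights at most $\delta$, and use induction on $j$. The case $j=0$ is clear. If $|Z|=r+1$, or if the columns indexed by $Z$ are dependent, only $W=Z$ is possible.

Otherwise, choose $|Z|\le r$ rows whose restrictions to $Z$ form an invertible matrix. A check with support $W$ is orthogonal to all these rows, whereas its restriction to $Z$ is not. So $W\setminus Z$ contains one of the at most $r\delta$ nodes in their supports. Add this node to $Z$ and apply the induction hypothesis. ∎

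**Proposition 5.2.** Let $1\le s\le r$, and let $\mathcal C$ be an $(r,\beta,\Gamma,\zeta)$ code. Put $\Lambda=N$. If $\mathcal C$ is proper and has update cost at most $\delta$, one may instead put $\Lambda=r\delta$. Suppose that

$$\zeta>(rM)^r\Lambda^{s-1}$$

for a positive integer $M$. Then $\mathcal C$ has an $(r-s,\beta,\Gamma,1)$ subcode of dimension at least $K-\varepsilon_MN$, where

$$\varepsilon_M=M^{-1/(s+1)}+(rM+1)^\Gamma\exp\bigl(-M^{1/(s+1)}\bigr).$$

*Proof.* Fix $i$ and $\gamma$, and take $\zeta$ repair groups as in Definition 3.1, choosing minimal ones in the proper case. We claim that there are $M$ pairwise disjoint $s$-sets, each contained in one of these groups.

If not, let $Q$ consist of $i$ and the union of a maximal family of such sets. Then $|Q|\le rM$, and each group has at most $s-1$ nodes outside $Q$. Let $W$ be a group together with $i$. There are at most $|Q|^r$ possibilities for $W\cap Q$. By Lemma 5.1, each arises from at most $\Lambda^{s-1}$ sets $W$. This contradicts the assumption on $\zeta$.

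For each pair $(i,\gamma)$, fix $M$ such sets and a group containing each. Let $\mathcal G_i$ be the family of sets $\gamma$ obtained from $\varnothing$ in at most $\Gamma$ steps, where a step adds one node from a group fixed for the current pair $(i,\gamma)$. Then $|\mathcal G_i|\le(rM+1)^\Gamma$.

Put each node in a set $E$ independently with probability $M^{-1/(s+1)}$. Call $i$ *unlucky* if, for some $\gamma\in\mathcal G_i$, none of the $M$ sets fixed for $(i,\gamma)$ lies in $E$. As these sets are disjoint, this has probability at most $(rM+1)^\Gamma\exp(-M^{1/(s+1)})$. Hence, for some outcome, the union $D$ of $E$ and the unlucky nodes has size at most $\varepsilon_MN$.

Let $\mathcal C'$ be the subcode that vanishes on $D$. It has the required dimension and distance, and nodes in $D$ have the empty repair group.

Now take $i\notin D$ and a set $\gamma^*$ of at most $\Gamma$ other nodes. Choose an inclusion-maximal $\gamma\in\mathcal G_i$ with $\gamma\subseteq\gamma^*$. Every group fixed for $(i,\gamma)$ avoids $\gamma^*$, since otherwise $\gamma$ could be enlarged. One of these groups has at least $s$ nodes in $D$. Removing its nodes in $D$ leaves a repair group in $\mathcal C'$ of size at most $r-s$. ∎

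### 5.2. The Optimal Trade-off

Let $K_q(N;r,\beta,\Gamma,\zeta)$ be the largest dimension of an $(r,\beta,\Gamma,\zeta)$ code of length $N$ over $\mathbb F_q$.

**Theorem 5.3.** Fix $\Gamma$ and $1\le s\le r$. If $N\to\infty$ and $N^{s-1}\ll\zeta\ll N^s$, then, uniformly in $q$ and $\beta$,

$$K_q(N;r,\beta,\Gamma,\zeta)=K_q(N;r-s,\beta,\Gamma,1)+o(N).$$

*Proof.* The upper bound follows from Proposition 5.2, since we may let $M\to\infty$, and then $\varepsilon_M\to0$.

For the lower bound we use zero coordinates, as in [5]. Take an optimal $(r-s,\beta,\Gamma,1)$ code and pass to the subcode that vanishes on a set $D$. The entries of a check on $D$ can now be changed freely. Given $i$ and $\gamma$, we can therefore make the part of a repair group inside $D$ equal to any $s$-subset of $D\setminus(\gamma\cup\{i\})$. This gives at least $\binom{|D|-\Gamma-1}{s}$ groups of size at most $r$. A set of size $O(\zeta^{1/s})=o(N)$ suffices. ∎

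The codes in this lower bound are not proper. The next theorem concerns proper codes only, and places no restriction on their length.

**Theorem 5.4.** Fix $q$, $\beta$, $\Gamma$ and $1\le s\le r$. Let $\delta\to\infty$ with $\delta^{s-1}\ll\zeta\ll\delta^s$. Then the supremum of the rates of proper $(r,\beta,\Gamma,\zeta)$ codes over $\mathbb F_q$ with update cost at most $\delta$ tends to $R_q(r-s,\Gamma,1)$. For $\Gamma\in\{0,1\}$, this limit is

$$\frac{r-s}{r-s+\Gamma+1}.$$

*Proof.* Proposition 5.2 with $\Lambda=r\delta$ bounds the rate by $R_q(r-s,\Gamma,1)+\varepsilon_M$ at every length, and we may let $M\to\infty$.

Conversely, fix an $(r-s,\beta,\Gamma,1)$ code of length $n$ and dimension $k$. Apply Proposition 3.4 with

$$M=\lceil\zeta^{1/s}\rceil+\Gamma+\beta,\qquad J=\lfloor\delta/(2n)\rfloor.$$

Since $M=o(\delta)$, for large $\delta$ we have $J\ge M$, the update cost is at most $\delta$, and the rate is at least $k/n-o(1)$. Lemma 3.3 and (3) complete the proof. ∎

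**Corollary 5.5.** For all $q$, $\Gamma$ and $r\ge1$,

$$\lim_{\zeta\to\infty}R_q(r,\Gamma,\zeta)=R_q(r-1,\Gamma,1).$$

*Proof.* Combine Corollary 3.5 with Proposition 5.2 for $s=1$. ∎

## 6. Examples and Discussion

**Example 1.** Store $J\ge\zeta\ge2$ triples of symbols that all have the same sum, and store that sum on $\zeta$ further nodes. This is a proper $(3,1,0,\zeta)$ code with $N=3J+\zeta$ and $K=2J+1$. Theorem 4.1 gives $K\le2N/3$.

The binary $(3,3,0,2)$ and $(3,3,0,7)$ codes of [18] have rates $9/16$ and $1/2$, and are optimal at lengths $16$ and $8$. When the length is free, the optimal rate is $2/3$ for both parameter sets.

**Example 2.** The bound $(r-1)/(r+1)$ for $\Gamma=1$ and $\zeta=2$ fails for small $r$. The binary $[7,3]$ simplex code exceeds it for $r=2$, and the binary $[7,4]$ Hamming code exceeds it for $r=3$.

For $r=4$, let the checks be the nonzero affine functions on the eight nonzero points of $\mathbb F_3^2$. Each point lies on three lines that miss the origin, and at least two of these miss any given second point. Each such line is the zero set of a check of weight five. We obtain a ternary code with $\Gamma=1$, $\zeta=2$ and rate $5/8>3/5$. Thus $r_0\ge5$.

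We finally compare our bounds with the symmetrised linear program of [18, Section 4]. It maximises $A=\sum_t\binom Nt a_t$ subject to Delsarte's constraints for distance $\beta+1$ and the further constraint

$$\sum_{t=1}^r\binom{N-1-\Gamma}{t}b_{t+1}\ge\zeta(q-1)A.\tag{9}$$

Here $(b_t)$ is the MacWilliams transform of $(a_t)$. For a linear code, $\binom Nt a_t$ counts the codewords of weight $t$, and $\binom Nt b_t/A$ counts the dual words of weight $t$.

**Proposition 6.1.** Fix $q$, $\Gamma$ and $r\ge1$, and let $1\le\zeta\ll N^r$. Let $k$ be the largest dimension of any linear code of length $N$ and distance greater than $\beta$, with no locality requirement. Then the optimum of the program is at least $q^{k-o(N)}$. In particular, for fixed $\beta$, the resulting bound on the rate tends to $1$.

*Proof.* Take such a code and pass to the subcode that vanishes on $M$ coordinates. Its weight distribution satisfies Delsarte's constraints, and $A\ge q^{k-M}$. Every vector supported on these coordinates lies in the dual, so

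$$\frac{b_{r+1}}A\ge(q-1)\binom M{r+1}\Big/\binom N{r+1}.$$

Since $\binom{N-1-\Gamma}{r}\big/\binom N{r+1}\sim(r+1)/N$, the term $t=r$ alone satisfies (9) for some $M=O((\zeta N)^{1/(r+1)})=o(N)$. For fixed $\beta$, the Gilbert–Varshamov bound gives $k=N-O(\log N)$. ∎

**Remark.** Constraint (9) counts checks on average, so a vanishing fraction of the nodes can satisfy it. For fixed $\beta$ and $N^{r-1}\ll\zeta\ll N^r$, the program allows rate $1-o(1)$, while the true optimal rate is $o(1)$ by Theorem 5.3.

## 7. Conclusion

For linear codes, distinct repair groups are paid for in whole units of locality. With $\Gamma=0$ and $r\ge2$, or $\Gamma=1$ and large $r$, the second group costs one unit and any fixed number of further groups costs nothing more. For every $\Gamma$, one further unit is lost asymptotically each time the number of minimal groups passes a power of the update cost. The codes that approach these rates have heavily overlapping groups, so a large $\zeta$ should not be read as a guarantee of parallel access.

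Several questions remain open here. We do not know the least $r_0$ in Theorem 4.1, or whether the limit in Corollary 5.5 is reached at a finite $\zeta$ when $\Gamma\ge2$ and $r$ is large. For $\Gamma\ge2$, our results reduce the problem to $\zeta=1$ but do not evaluate $R_q(r,\Gamma,1)$. We have also not treated the transition points $\zeta=\Theta(\delta^s)$ or nonlinear codes.
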